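# Learning Whittle Index Policies in Risk-Aware Restless Bandits: Tight Regret Exponents and a Golden-Ratio Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In risk-aware restless bandits, an agent shares a limited resource among $N$ Markovian arms and values each arm by a utility of its total reward. The known Bayesian regret bound for Thompson sampling over $K$ episodes is $\tilde O(N^2\sqrt K)$. It assumes exact planning, which in practice is replaced by the Whittle index policy. We determine the correct exponent of $N$ for both algorithms. With exact planning it is $1$. With the Whittle index policy, measured against that policy for the true model, it is $3/2$. The lower bound covers every learner that runs the index policy of a candidate model. The extra factor grows exponentially with the horizon until it reaches $\sqrt N$. Its exact base is the golden ratio for monotone arms with convex utilities, and $2$ for indexable arms with concave utilities. Even when the index policy of the true model is essentially optimal, such learners can lose a constant fraction of the optimal value for order $N/\log N$ episodes.

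## 1 Introduction

A restless bandit (RB) consists of $N$ Markov decision processes, called *arms*, of which only $M$ may be activated in each period. Typical applications are machine maintenance and patient scheduling. Since the joint state space is exponentially large, the standard heuristic is the *Whittle index policy* (Whittle, 1988), which scores the arms separately and activates the $M$ best.

Akbarzadeh, Adulyasak and Delage (2024), henceforth AAD, extend this policy to an objective that applies a utility to each arm's total reward over $T$ periods. They prove indexability for monotone arms with convex utilities, and for arms whose two transition kernels are close. For unknown kernels, they give a Thompson sampling algorithm, LRAP-TS, with regret bound $\tilde O(N^2\sqrt{K})$. It solves every sampled model exactly. Their experiments instead use RAWIP-TS, which runs the index policy of the sampled model, and compare it with the index policy of the true model. We ask how far the quadratic bound can be improved, and whether this substitution has a statistical cost.

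Superlinear dependence on $N$ appears in several related upper bounds. Jung and Tewari (2019) treat arbitrary planners for partially observed arms, with a bound that is quadratic when $M$ is proportional to $N$. For average rewards, Akbarzadeh and Mahajan (2022) obtain $N^2$ against the index policy, and $N^{3/2}$ under a Lipschitz assumption on its value function. The plug-in analysis of Wu et al. (2026) for heterogeneous arms also has a total estimation error of order $N^2$. Gast et al. (2021) study rested arms, where the index policy is optimal, and Wang et al. (2023) measure regret in a relaxation that decouples the arms. On the negative side, Weber and Weiss (1990) and Ghosh et al. (2023) show that the index policy can be suboptimal for a known model, in the first case because of unstable fluid dynamics. We also exploit instability, but use it to magnify estimation errors. We know of no earlier superlinear lower bound in $N$ for learning the index policy.

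We make three contributions. First, we bound the influence of one arm on the value of the system. It is at most $1$ for the optimal policy. For the index policy, its worst case has order $\varphi^T$ in the monotone class of AAD, where $\varphi=(1+\sqrt5)/2$, and order $2^T$ in general. Second, we reduce the factor $N^2$ to $N$ for LRAP-TS and prove a bound of order $N^{3/2}$ for RAWIP-TS. Third, as our main result, we construct two-state arms on which every learner of index policies has regret
$$\Omega\big(N\sqrt K\,\min\{\rho^T,\sqrt N,\sqrt K\}\big),$$
with $\rho=\varphi$ in the monotone class and $\rho=2$ for a concave utility. This matches our upper bound up to a factor $\log(2K)$ and a factor $\sqrt T$ in the middle term.

Section 2 defines the problem and Section 3 studies influence. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. Complete proofs follow the references.

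## 2 Problem Definition

### 2.1 Notation

For distributions on a finite set, let $H^2(p,q):=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Then $\|p-q\|_{TV}\le H(p,q)$ and $H^2(p,q)\le \mathrm{KL}(p\|q)$. The Fibonacci numbers start with $F_1=F_2=1$. A function is *superadditive* in a pair of variables if it has increasing differences in that pair. The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

### 2.2 Finite-Horizon Risk-Aware RB

Arm $i$ has at most $|\mathcal X|$ states, a fixed initial state, kernels $P^i_t(\cdot|x,a)$ and rewards $r^i_t(x,a)$, for $0\le t<T$ and $a\in\{0,1\}$. It also has a non-decreasing Lipschitz utility $U^i$. At most $M$ arms are active in each period, and the arms move independently given the actions. Writing $\theta$ for the collection of kernels, the value of a policy $\pi$ is
$$D(\pi,\theta):=\mathbb E_{\pi,\theta}\sum_{i=1}^N U^i\Big(\sum_{t=0}^{T-1}r^i_t(X^i_t,A^i_t)\Big).$$
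We assume that each $U^i$ maps all possible reward totals into $[0,1]$. A range of length $B$ multiplies the regret by $B$.

The *augmented state* of an arm is $(x,s)$, where $s$ is the reward collected before the current period. Let $\pi^\star(\theta)$ be the policy found by dynamic programming on the joint augmented state. It is optimal from every such state.

### 2.3 Whittle Index and Two Classes of Indexable Arms

Consider one arm that pays $\lambda\ge0$ per activation. Let $\Delta_t(x,s,\lambda)$ be the optimal value after the active action minus that after the passive action. We call it the *advantage*. The arm is *indexable* if optimal actions can be chosen non-increasing in $\lambda$. Its *Whittle index* $w_t(x,s)$ is the infimum of the penalties at which the chosen action is passive. AAD charge $\lambda/T$, which only rescales all indices.

The policy $\pi^W(\theta)$ activates the $M$ arms with the largest indices, breaking ties by a fixed order of the arms. AAD prove indexability under either of the following assumptions.

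**Assumption 1.** The utility is convex, the states are totally ordered, and $r_t(x,a)=r_t(x)$ is non-decreasing in $x$. Every tail probability $\sum_{x'\ge k}P_t(x'|x,a)$ is non-decreasing in $x$, non-decreasing in $a$, and superadditive in $(x,a)$.

**Assumption 2.** Rewards do not depend on the action, and for all $x$ and $t\le T-3$,
$$\|P_t(\cdot|x,0)-P_t(\cdot|x,1)\|_{TV}\le \frac1{2(T-t-2)}.$$

### 2.4 Learning Problem under Bayesian Regret

The true model $\theta^\star$ is drawn from a known prior on a set $\Theta$. The learner knows the rewards and utilities, observes all states, and runs a policy $\pi_k$ in episode $k$. A *planner* $\mu$ maps each model measurably to a deterministic Markov policy on augmented states. The regret against $\mu$ is
$$\mathcal R^\mu(K):=\sum_{k=1}^K\mathbb E\big[D(\mu(\theta^\star),\theta^\star)-D(\pi_k,\theta^\star)\big].$$
We write $\mathcal R^\star$ for $\mu=\pi^\star$ and $\mathcal R^W$ for $\mu=\pi^W$. AAD bound the former and plot the latter. The *planning gap* of $\mu$ is
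$$\delta:=\mathbb E\big[D(\pi^\star(\theta^\star),\theta^\star)-D(\mu(\theta^\star),\theta^\star)\big],$$
so that $\mathcal R^\star(K)=\mathcal R^\mu(K)+K\delta$.

Thompson sampling with planner $\mu$ draws $\theta_k$ from the posterior and sets $\pi_k=\mu(\theta_k)$. The planners $\pi^\star$ and $\pi^W$ give LRAP-TS and RAWIP-TS. Whenever $\pi^W$ is used, all models in $\Theta$ are assumed indexable.

**Definition (Index learner).** An *index learner* chooses $\theta_k\in\Theta$ from past observations by any rule, possibly randomized, and runs $\pi^W(\theta_k)$ throughout episode $k$.

This includes RAWIP-TS, as well as certainty-equivalent and optimistic choices of a model in $\Theta$.

## 3 Influence of a Single Arm

Let $V_t^{\pi,\theta}$ be the expected final total utility, as a function of the joint augmented state at time $t\le T$.

**Definition (Influence).** The *influence* $I_t$ of a planner $\mu$ is the supremum, over $\theta\in\Theta$, of the largest change in $V_t^{\mu(\theta),\theta}$ caused by changing one arm's augmented state.

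The next lemma is essentially contained in AAD's indexability proof. Appendix A gives a short derivation.

**Lemma 1.** *Under Assumption 1, $w_t(x,s)$ is the unique zero of $\Delta_t(x,s,\cdot)$, and it is non-decreasing in $x$ and $s$.*

**Theorem 2.** *The influence satisfies the following bounds.*

- *(a) For $\pi^\star$, $I_t\le1$.*
- *(b) For $\pi^W$, $I_t\le2^{T-t}$.*
- *(c) For $\pi^W$ under Assumption 1, $I_t\le F_{T-t+2}$.*
- *(d) For $\pi^W$ under Assumption 2, $I_t\le4\sqrt{2T}$.*

***Proof Sketch.*** An optimal controller can ignore a change by simulating the original arm. Under an index policy, each changed arm can displace one more arm per period. Under Assumption 1, improved arms can only worsen others, and worsened arms can only improve others. The activation threshold moves in one direction, so only one of these effects occurs in a given period. This yields the Fibonacci recursion. See Appendix B. ∎

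## 4 Upper Bounds on the Regret

For Thompson sampling, let $e_{k,i,t}$ be the distance $H$ between the sampled and true transition laws of arm $i$, at the state-action pair visited at time $t$ of episode $k$. We use two standard tools, proved in Appendix C. The first follows the confidence-set argument of Osband et al. (2013). The second is the approximate chain rule for Hellinger distance (Jayram, 2009; Foster et al., 2024).

**Lemma 3.** *There is a number $\Xi\le C|\mathcal X|^2\log^2(2K)$ such that $\sum_{k\le K}\mathbb E\, e_{k,i,t}^2\le\Xi$ for all $i$ and $t$.*

**Lemma 4.** *Let $P$ and $Q$ be laws of a finite sequence of finite-valued variables, with successive conditional laws $p_j$ and $q_j$. Then $H^2(P,Q)\le9\,\mathbb E_P\sum_jH^2(p_j,q_j)$.*

**Theorem 5.** *For every prior, Thompson sampling with any planner $\mu$ satisfies*
$$\mathcal R^\mu(K)\le N\sqrt{K\Xi}\,\min\Big\{\sum_{t=1}^TI_t,\ 3\sqrt{NT}\Big\},\tag{1}$$
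$$\mathcal R^\star(K)\le 2K\delta+NT\sqrt{K\Xi}+18N^2T^2\,\Xi.\tag{2}$$

The proof is in Appendix D. Combining (1) with Theorem 2 and the trivial bound $NK$ gives the following result.

**Corollary 6.** *LRAP-TS satisfies $\mathcal R^\star(K)\le C|\mathcal X|\log(2K)\,NT\sqrt K$. RAWIP-TS satisfies*
$$\mathcal R^W(K)\le C|\mathcal X|\log(2K)\;N\sqrt K\,\min\{\rho^T,\sqrt{NT},\sqrt K\},\tag{3}$$
*with $\rho=2$ in general and $\rho=\varphi$ under Assumption 1. Under Assumption 2, $\rho^T$ can be replaced by $T^{3/2}$.*

## 5 Lower Bounds on the Regret

### 5.1 Main Results

A *Bernoulli arm* has states $\{0,1\}$ and the stationary kernel $P(1|x,a)=ap$. It *succeeds at time $t$* if $X_{t+1}=1$. Our instances consist of Bernoulli arms with rewards in $[0,1]$, one common 1-Lipschitz utility, and a prior that is independent across arms. As usual for minimax bounds, the instance may depend on $N$, $K$ and $T$.

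**Theorem 7.** *Let $N\ge288$, $T\ge6$ and $K\ge1$. In each case below, there is an instance on which every index learner has*
$$\mathcal R^W(K)\ge c\,N\sqrt K\,\min\{\rho^T,\sqrt N,\sqrt K\}.$$

- *(a) All arms satisfy Assumption 1, and $\rho=\varphi$.*
- *(b) All arms are indexable, $U(y)=\min\{y,1\}$, and $\rho=2$.*

For $K\ge N$, a horizon of order $\log N$ therefore forces regret of order $N^{3/2}\sqrt K$. Neither base in (3) can be lowered. The arms in (b) satisfy all of Assumption 1 except convexity. Since $\mathcal R^W\le\mathcal R^\star$, LRAP-TS has regret $\tilde O(N\sqrt K)$ on the same instances and against the same benchmark.

The effect persists when that benchmark is essentially optimal.

**Theorem 8.** *Let $N$ exceed an absolute constant, $1\le K\le N$, and $T\ge17+\log_\varphi\sqrt K$. There is an instance satisfying Assumption 1 in which $\pi^W$ has planning gap $\delta\le Ne^{-cN/K}$, yet every index learner has $\mathcal R^\star(K)\ge cNK$.*

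Take $K$ to be a small multiple of $N/\log N$ and $T=O(\log N)$. Then $\delta\le N^{-2}$, while the regret has order $N^2/\log N$. The first two terms of (2) are only $\tilde O(N^{3/2})$, so its additive quadratic term is necessary up to logarithms.

### 5.2 Probes and Guards

Both constructions first produce a count that reflects how well the learner knows the model. Deterministic arms then magnify this count by a *gain* $\Gamma$.

Fix an even integer $m$, an integer $h\ge1$ with $2h\Gamma\le m$, and $0<\varepsilon\le1/(64\sqrt K)$. Set $M=2m$.

**Probes.** There are $2m$ probes, and $\Theta$ allows each any $p\in[1/4,3/4]$. Under the prior, $m$ of them have $p=1/2$. The others independently have $p=1/2\pm2\varepsilon$, with equal probabilities. All other arms have $p=1$.

**Guards.** There are $M$ guards, placed first in the tie-breaking order. Given capacities $c_t\in\{0,\dots,M\}$, guard $g$ is *on duty* at time $t$ if $g\le M-c_t$. We set $c_0=m$, and $c_t=M$ whenever $c_t$ is not specified.

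Guards on duty will outrank all other arms, and guards off duty will have index zero. Thus $c_t$ activations remain for the other arms, and a non-guard with index zero is never activated.

Both constructions will have the following property for every $\theta\in\Theta$.

> **(P)** At time $0$, the probes activated by $\pi^W(\theta)$ are the $m$ with the largest parameters in $\theta$. No probe is activated after time $1$.

Let $Z$ count the probes that succeed at time $0$. Define the *shortfall*
$$Y:=y(Z),\qquad y(z):=\min\{2h,(m/2+h-z)^+\}.$$
Write $Y^\star$ for the shortfall under $\pi^W(\theta^\star)$, and $Y_k$ for that of an index learner in episode $k\le K$.

**Lemma 9.** *Suppose that (P) holds.*

- *(a) If $h^2\ge2m$ and $m\varepsilon\le h/2$, then $\mathbb EY_k-\mathbb EY^\star\ge m\varepsilon/4$.*
- *(b) If $m\varepsilon=2h$, then $\mathbb EY_k\ge h/2$ and $\mathbb EY^\star\le2he^{-2h^2/m}$.*

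See Appendix E for the proof.

### 5.3 A Risk-Seeking Construction

Let $U(y)=(y-T+1)^+$. For $J\subseteq\{0,\dots,T-2\}$ and $v\in[0,1]$, a *job* $(J,v)$ is a Bernoulli arm with rewards
$$r_0\equiv v,\qquad r_{t+1}(x)=x\ \text{ if } t\in J,\qquad r_{t+1}\equiv1\ \text{ if }t\notin J.$$
Its utility is $v$ if it succeeds at every time in $J$, and $0$ otherwise. Every job satisfies Assumption 1.

Fix $\ell\ge2$ with $2\ell+2\le T$. Define
$$f_1=1,\qquad f_t=\sum_{j<t,\ t-j\text{ odd}}f_j\quad(t\ge2).\tag{4}$$
Then $f_t=F_{t-1}$ for $t\ge2$. The gain is $\Gamma:=f_{2\ell-1}=F_{2\ell-2}$. We use the following jobs.

| Arms | Number | $J$ | $v$ |
|---|---|---|---|
| Guards | $M$ | times on duty | $1$ |
| Probes | $2m$ | $\{0,1,2\ell\}$ | $1/\ell$ |
| Group $j$, $1\le j<2\ell$ | $2hf_j$ | $\{j\}\cup\{t\in(j,2\ell]:t-j\text{ odd}\}$ | $v_j=(1+1/j)/100$ |

The capacities are $c_1=m/2+h$, $c_t=2hf_t$ for $2\le t<2\ell$, and $c_{2\ell}=0$. Since $\sum_{j<2\ell}f_j=F_{2\ell}\le3\Gamma$, there are at most $7m$ arms.

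**Lemma 10.** *Property (P) holds. There is a number $\gamma\in[\Gamma/100,\Gamma/50]$ such that, under every $\pi^W(\theta)$, the realized total utility is $M+\gamma(2h-Y)$. The optimal value is $M+2h\gamma$.*

***Proof Sketch.*** At time $t$, group $t$ ranks below the survivors of all earlier groups of the opposite parity. Each survivor displaces one of its members, which produces recursion (4). The guards take the whole budget at time $2\ell$, so only the even groups finish. See Appendix F. ∎

### 5.4 A Risk-Averse Construction

Let $U(y)=\min\{y,1\}$. A *quota arm* $(b,\alpha)$ is a Bernoulli arm with $r_0\equiv1-b$ and $r_{t+1}(x)=\alpha_tx$. Up to a constant, its utility is $\min\{b,\sum_t\alpha_tX_{t+1}\}$.

Fix $1\le L\le T-4$ and $0<\sigma\le1/(L+2)$. Let $\Gamma:=2^{L-1}$, $u_t:=\sigma8^{-t}$ and $\eta:=u_{L+1}$. The capacities are $c_1=3m/2+h$ and $c_t=2^{t-1}h$ for $2\le t\le L+1$.

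| Arms | Number | $b$ | Nonzero $\alpha_t$ |
|---|---|---|---|
| Guards | $M$ | $1$ | $\sigma$ when on duty |
| Probes | $2m$ | $\sigma$ | $\alpha_0=\alpha_1=\sigma$ |
| Group $j$, $1\le j\le L$ | $2h$ if $j=1$, else $c_j$ | $u_j$ | $\alpha_j=u_j$; $\alpha_t=2u_t$ for $j<t\le L+1$ |
| Converters | $c_{L+1}$ | $1$ | $\alpha_{L+1}=1/2$; $\alpha_{L+2}=1-\eta$ |
| Buyers | $M$ | $1$ | $\alpha_{L+2}=3/4$ |

There are $6m+4h\Gamma\le8m$ arms.

**Lemma 11.** *All arms are indexable and (P) holds. There is a number $D_0$ such that, under every $\pi^W(\theta)$, the realized total utility is within $8m\sigma$ of $D_0-\Gamma Y/4$.*

***Proof Sketch.*** A member of group $j$ that is passed over at time $j$ outranks every later group, so the number of such arms doubles each period. These arms carry little utility. The converters turn each final displacement into a loss of about $1/4$. See Appendix G. ∎

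Theorems 7 and 8 follow by choosing the parameters (Appendix H).

**Remark.** Changing one probe's state at time $1$ can change $Y$ by one. Thus Lemmas 10 and 11 also show that parts (b) and (c) of Theorem 2 are tight at $t=1$, up to constant factors.

**Remark.** For Bernoulli arms with linear utilities, the periods decouple and the index policy is optimal. The amplification above is therefore caused by the curvature of $U$. With time-varying kernels, however, a job can be written as a risk-neutral two-state arm with an absorbing failure state and final reward $v$. Theorems 7(a) and 8 thus also hold for non-stationary risk-neutral RB.

**Remark.** The order $N\sqrt K$ for LRAP-TS is optimal by the usual bandit testing argument (Auer et al., 2002). Use only the probes, with budget $m$, utility $X_1$, and deterministic kernels after time $0$. For $\varepsilon=1/(64\sqrt K)$, the coupling in Appendix E shows that any learner loses at least $3m\varepsilon/4$ per episode.

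## 6 Conclusion

The quadratic dependence on the number of arms improves to linear with exact planning. With Whittle index planning it improves to $N^{3/2}$ and no further. The two indexable classes of AAD differ sharply: Assumption 2 preserves linear scaling, whereas Assumption 1 allows errors to grow at the golden-ratio rate.

Our examples are worst cases with many arms and a budget proportional to $N$. They do not contradict the good performance observed on small instances. The factor $\sqrt T$ in the middle term of (3), the case $M\ll N$, and the infinite-horizon problem are left open here.

## A Proof of Lemma 1

Put $\nu=-\lambda$ and $W_T(x,s,\nu)=U(s)$. Define
$$G(x,a,y,\nu)=\sum_{x'}P_t(x'|x,a)W_{t+1}(x',y,\nu),$$
$$Q(x,a,s,\nu)=\nu a+G(x,a,s+r_t(x),\nu),\qquad W_t=\max_aQ.$$
Assume inductively that $W_{t+1}$ is non-decreasing in $x$ and $s$, convex in $s$, and superadditive in each pair of variables.

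Summation by parts and the conditions on the tails show that $G$ is non-decreasing in $x$, $a$ and $y$, and superadditive in each pair. For $(x,a)$ this uses superadditivity of the tails. For $(x,y)$, $(x,\nu)$, $(a,y)$ and $(a,\nu)$ it uses their monotonicity. The pair $(y,\nu)$ is inherited from $W_{t+1}$.

Since $G$ is convex in $y$ and $r_t$ is non-decreasing, $Q$ is also superadditive in each pair. Maximizing over $a$ preserves this property (Topkis, 1998, Theorem 2.7.6), as well as monotonicity and convexity. This completes the induction.

Hence $\Delta_t+\lambda$ is nonnegative, non-decreasing in $(x,s)$, and continuous and non-increasing in $\lambda$. So $\Delta_t$ has exactly one zero, which is non-decreasing in $(x,s)$. ∎

## B Proof of Theorem 2

Consider two joint augmented states at time $t$ that differ in one arm.

**(a)** Starting from the second state, simulate a virtual copy of that arm from its first state. Run the optimal policy on the virtual arm and the other $N-1$ real arms, and apply its actions to all real arms. This randomized policy is feasible. The other arms earn the same expected utility as under optimal play from the first state, and the remaining arm loses at most $1$. Randomization cannot improve on the optimal value. Exchanging the two states gives the claim.

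**(b)** Couple two runs of $\pi^W(\theta)$ so that an arm with the same augmented state and action in both runs makes the same transition. Suppose $d$ arms currently differ.

The other arms have the same priority order in both runs, and each run activates an initial segment of that order. Both segments have lengths between $M-d$ and $M$. Thus at most $d$ of these arms receive different actions, and $d$ at most doubles. At time $T$, each differing arm changes the total utility by at most $1$.

**(c)** Drive each arm in both runs by the same uniform variables, using inverse distribution functions. Order augmented states componentwise. By Assumption 1, if an arm's augmented state and action are both no larger in one run, then its next augmented state is no larger in that run.

Mark the second run by primes, and let
$$\mathcal P=\{i:(x^i,s^i)\not\le(x'^i,s'^i)\},\qquad \mathcal Q=\{i:(x'^i,s'^i)\not\le(x^i,s^i)\}.$$
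The *key* of an arm is its index followed by its tie-breaking priority, ordered lexicographically. Let $\tau,\tau'$ be the $M$-th largest keys and $\mathcal A,\mathcal A'$ the active sets.

Suppose $\tau\ge\tau'$. If $i\notin\mathcal P$, its key is no smaller in the second run, by Lemma 1. Thus $i\in\mathcal A$ implies $i\in\mathcal A'$. It follows that no arm enters $\mathcal P$, and that $\mathcal A\setminus\mathcal A'\subseteq\mathcal P$. An arm can enter $\mathcal Q$ only if it lies in $\mathcal A'\setminus\mathcal A$, and
$$|\mathcal A'\setminus\mathcal A|=|\mathcal A\setminus\mathcal A'|\le|\mathcal P|.$$
The case $\tau\le\tau'$ is symmetric.

If the two sets have sizes $(p,q)$, their next sizes are therefore at most $(p,p+q)$ or at most $(p+q,q)$. Initially $p,q\le1$. By induction, after $n$ periods the smaller size is at most $F_{n+1}$ and the larger at most $F_{n+2}$. The final difference in total utility lies between $-|\mathcal Q|$ and $|\mathcal P|$.

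**(d)** Repeat (b) with maximal couplings. Rewards do not depend on the action. For $t\le T-3$, an arm with equal augmented states and different actions therefore separates with probability at most $1/(2(T-t-2))$. The last two periods contribute a factor of at most $4$. The expected final number of differing arms is at most
$$4\prod_{j=1}^{T-2}\Big(1+\frac1{2j}\Big)\le4\prod_{j=1}^{T-2}\sqrt{\frac{2j+1}{2j-1}}\le4\sqrt{2T}.\qquad∎$$

## C Proofs of Lemmas 3 and 4

**Lemma 3.** Fix $i$ and $t$. Let $n_k(x,a)$ count the episodes before $k$ in which arm $i$ visited $(x,a)$ at time $t$. Put
$$\beta=|\mathcal X|\log(K+1)+\log(2|\mathcal X|K^2).$$
Let $\mathcal C_k$ contain the models whose transition law at each previously visited pair is within squared distance $\beta/n_k(x,a)$ of the empirical law.

For $n$ independent samples from $p$, the empirical law satisfies
$$\mathbb P\big(\mathrm{KL}(\hat p_n\|p)>\beta/n\big)\le(n+1)^{|\mathcal X|}e^{-\beta}$$
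(Cover and Thomas, 2006, Theorem 11.2.1). A union bound over the pairs and over $n\le K$ gives $\mathbb P(\theta^\star\notin\mathcal C_k)\le1/K$. The same holds for $\theta_k$, which has the same conditional law as $\theta^\star$ given the past.

If both models lie in $\mathcal C_k$, then $e^2_{k,i,t}\le4\beta/\max\{n_k,1\}$ at the visited pair. In all cases $e^2_{k,i,t}\le2$. There are at most $2|\mathcal X|$ pairs, and each visit raises the corresponding count by one. We can therefore take $\Xi=8|\mathcal X|\beta(2+\log K)+4$. ∎

**Lemma 4.** Along a trajectory drawn from $P$, let $u_j=\sqrt{q_j/p_j}$ and $R_j=u_1\cdots u_j$, with $R_0=1$. If the sequence has length $n$, then $H^2(P,Q)=2\,\mathbb E_P(1-R_n)$.

Put $f(r)=1/(1+r)$. For $r,u\ge0$, we have $1-r\le4(f(r)-f(1))$ and
$$f(ru)-f(r)=\frac{r(1-u)}{(1+r)^2}+\frac{r^2(1-u)^2}{(1+r)^2(1+ru)}.$$
Given the past, $1-u_j$ has mean $H^2(p_j,q_j)/2$ and second moment at most $H^2(p_j,q_j)$. Since $r/(1+r)^2\le1/4$, the conditional mean of $f(R_j)-f(R_{j-1})$ is at most $\frac98H^2(p_j,q_j)$. Summing over $j$ and multiplying by $8$ proves the claim. ∎

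## D Proof of Theorem 5

Since $\theta_k$ and $\theta^\star$ have the same law,
$$\mathcal R^\mu(K)=\sum_k\mathbb E\big[D(\pi_k,\theta_k)-D(\pi_k,\theta^\star)\big].$$

**First bound in (1).** Let $\mathbf P_{k,t}$ and $\mathbf P^\star_t$ be the sampled and true joint kernels. Telescoping along the true trajectory gives
$$D(\pi_k,\theta_k)-D(\pi_k,\theta^\star)=\mathbb E_{\pi_k,\theta^\star}\sum_{t=0}^{T-1}(\mathbf P_{k,t}-\mathbf P_t^\star)V_{t+1}^{\pi_k,\theta_k}.$$
Given the current augmented state and action, the next accumulated rewards are fixed and the next states are independent. Replacing the kernels one arm at a time bounds the $t$-th term by $I_{t+1}\sum_ie_{k,i,t}$. Finally, $\sum_k\mathbb E\,e_{k,i,t}\le\sqrt{K\Xi}$ by Lemma 3 and Cauchy–Schwarz.

**Second bound in (1).** Let $P_k$ and $Q_k$ be the trajectory laws of $\pi_k$ under $\theta^\star$ and $\theta_k$. Reveal the $NT$ transitions one at a time, in time order. Lemmas 3 and 4 give
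$$\sum_k\mathbb E\,H^2(P_k,Q_k)\le9NT\,\Xi.\tag{5}$$
The total utility lies in $[0,N]$. Hence $\mathcal R^\mu(K)\le N\sum_k\mathbb E\,H(P_k,Q_k)\le3N\sqrt{NTK\Xi}$.

**Bound (2).** Let $V_t$ be the *optimal* value function of $\theta_k$. Along a trajectory, put $G_k=\sum_t(V_t-\mathbf P_{k,t}V_{t+1})$, evaluated at the visited states and chosen actions. Then $0\le G_k\le NT$. Telescoping gives
$$V_0-D(\pi_k,\theta_k)=\mathbb E_{Q_k}G_k,$$
$$V_0-D(\pi_k,\theta^\star)=\mathbb E_{P_k}G_k+\mathbb E_{P_k}\sum_t(\mathbf P_{k,t}-\mathbf P^\star_t)V_{t+1}.$$
The first line has expectation $\delta$. The expectations of the second line sum over $k$ to $\mathcal R^\star(K)$. By Theorem 2(a) and the argument above, its last term contributes at most $NT\sqrt{K\Xi}$.

The inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ gives
$$\mathbb E_{P_k}G_k\le2\,\mathbb E_{Q_k}G_k+2NT\,H^2(P_k,Q_k).$$
Together with (5), this proves (2). ∎

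## E Proof of Lemma 9

Let $g(p):=\mathbb E\,y(\mathrm{Bin}(m,p))$.

**The oracle.** It selects every probe with $p=1/2+2\varepsilon$ and fills the remaining places with probes having $p=1/2$. Each of the $m$ uncertain probes thus accounts for one trial, whose parameter is independently $1/2+2\varepsilon$ or $1/2$ with equal probabilities. Averaged over the prior, the count is $\mathrm{Bin}(m,1/2+\varepsilon)$. Hence $\mathbb EY^\star=g(1/2+\varepsilon)$.

**The learner.** Fix $k$. By (P), each probe is activated at most $2K$ times before episode $k$. Generate these outcomes from a list $\xi^i$ of $2K$ independent Bernoulli$(p_i)$ variables, and use fresh randomness in episode $k$.

Condition on all the lists and on the learner's internal randomness. The $m$ selected probes are then fixed. Because the prior is a product, their outcomes are independent, with means $\bar p_i=\mathbb E[p_i|\xi^i]$.

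For an uncertain probe, let $P_+$ and $P_-$ be the two possible laws of $\xi^i$. Bayes' rule gives
$$\mathbb E|\bar p_i-1/2|=2\varepsilon\|P_+-P_-\|_{TV}.$$
One sample from either law has KL divergence at most $16\varepsilon^2$ from a fair coin. Pinsker's inequality and the triangle inequality give $\|P_+-P_-\|_{TV}\le8\varepsilon\sqrt K\le1/8$.

Thus $\sum_i\mathbb E|\bar p_i-1/2|\le m\varepsilon/4$. Coupling each selected outcome with a fair coin produces $Z_0\sim\mathrm{Bin}(m,1/2)$ with $\mathbb E|Z-Z_0|\le m\varepsilon/4$. Since $y$ is 1-Lipschitz,
$$\mathbb EY_k\ge g(1/2)-m\varepsilon/4.\tag{6}$$

**(a)** For $B\sim\mathrm{Bin}(m-1,p)$,
$$-g'(p)=m\,\mathbb E[y(B)-y(B+1)]=m\,\mathbb P\big(|B-(m-1)/2|<h\big).$$
If $p\in[1/2,1/2+\varepsilon]$, the mean of $B$ is within $h/2$ of $(m-1)/2$. By Chebyshev's inequality, the last probability is at least $1-m/h^2\ge1/2$. So $g(1/2)-g(1/2+\varepsilon)\ge m\varepsilon/2$, and (6) gives the claim.

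**(b)** Since $y(z)+y(m-z)=2h$, we have $g(1/2)=h$. Then (6) gives $\mathbb EY_k\ge h/2$. The oracle's count has mean $m/2+2h$, and $Y^\star>0$ requires a count below $m/2+h$. By Hoeffding's inequality, this has probability at most $e^{-2h^2/m}$. ∎

## F Proof of Lemma 10

**Step 1. Indices.** Call a job *due* at time $t$ if $t\in J$ and it has succeeded at all earlier times in $J$. A job that is not due has advantage $-\lambda$ and index $0$.

If a job has missed nothing and needs $n$ further successes, its penalized value satisfies $W_0=v$ and $W_n=(pW_{n-1}-\lambda)^+$. By induction,
$$W_n=\big(vp^n-\lambda(1+p+\dots+p^{n-1})\big)^+.$$
When the job is due, its advantage $pW_{n-1}-\lambda$ is strictly decreasing in $\lambda$, and its index is
$$\frac{vp^n}{1+p+\dots+p^{n-1}}.\tag{7}$$
This is strictly increasing in $p$ for $v>0$, and equals $v/n$ when $p=1$. In particular, a due guard has index at least $1/(2\ell-t+1)$. The comparisons below show inductively that guards on duty are always served.

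**Step 2. Times 0 and 1.** At time $0$, the probes are the only due non-guards. By (7), their indices are below $1/(3\ell)<1/(2\ell+1)$. The $c_0=m$ probes with the largest parameters are served.

At time $1$, the $Z$ successful probes have indices in $[1/(20\ell),1/(3\ell)]$. They rank below the due guards and above group $1$, whose index is $1/(50(\ell+1))$. Exactly $\min\{2h,(c_1-Z)^+\}=Y$ members of group $1$ are served.

**Step 3. Times $2\le t<2\ell$.** We show by induction that the number of members of group $t$ served at time $t$ is
$$f_tY\ \text{ for odd } t,\qquad f_t(2h-Y)\ \text{ for even } t,$$
and that all due members of earlier groups are served.

The due non-guards are group $t$ and the surviving members of the groups $j<t$ with $t-j$ odd. The latter need $n=1+\lfloor(2\ell-t)/2\rfloor$ further successes. Members of group $t$ need $1+\lceil(2\ell-t)/2\rceil\ge n$, and $v_t<v_j$. So group $t$ ranks strictly below the survivors. The survivors rank below the due guards, because $v_j/n\le1/(25(2\ell-t+1))$.

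By (4), the number of due survivors is $f_tY$ for even $t$ and $f_t(2h-Y)$ for odd $t$. This is at most $c_t=2hf_t$, so all are served. Group $t$ receives the remaining capacity, which completes the induction.

**Step 4. Utility.** At time $2\ell$, all $M$ guards are due with index $1$ and take the whole budget. Hence no probe is activated after time $1$, and (P) holds.

The probes and the odd groups have $2\ell\in J$ and earn nothing. The guards and the survivors of the even groups finish. The total utility is
$$M+\gamma(2h-Y),\qquad\gamma:=\sum_{j<2\ell,\ j\text{ even}}v_jf_j.$$
By (4), these $f_j$ sum to $\Gamma$, so $\Gamma/100\le\gamma\le\Gamma/50$.

Under any policy, at most $M$ jobs with $2\ell\in J$ finish, each worth at most $1$. The remaining jobs are worth $2h\gamma$ in total. Serving only the guards and all the even groups is feasible by (4), and it attains $M+2h\gamma$. ∎

## G Proof of Lemma 11

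**Step 1. Indices.** At every history we exhibit $w\ge0$ such that the advantage is positive for $0\le\lambda<w$ and negative for $\lambda>w$. This proves indexability and identifies the index as $w$.

If $\alpha_t=0$ or the quota is already met, the advantage is $-\lambda$ and $w=0$. The other cases are as follows.

- **Guards and buyers.** Their utilities are additive over time, so $w=\alpha_t$.
- **Probes.** The advantage is $\sigma p-\lambda$ at time $1$, and $\sigma p-\lambda-p(\sigma p-\lambda)^+$ at time $0$. Since $p<1$, both give $w=\sigma p$.
- **Group $j$.** We have $\sum_{t>j}2u_t<u_j$. Without a success at time $j$, the later utility is therefore additive, and $w=2u_t$ for $j<t\le L+1$. At time $j$, the advantage is $u_j-\lambda-\sum_{t=j+1}^{L+1}(2u_t-\lambda)^+$. The sum is at most $(\sum_{t>j}2u_t-\lambda)^+$, so $w=u_j$.
- **Converters.** At time $L+2$, $w=1/2$ after a success at time $L+1$, and $w=1-\eta$ otherwise. At time $L+1$, the advantage is
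$$\tfrac12-\lambda+(\tfrac12-\lambda)^+-(1-\eta-\lambda)^+.$$
It equals $\eta-\lambda$ for $\lambda\le1/2$ and is negative beyond, so $w=\eta$.

Through time $L+1$, every non-guard has index below $\sigma$, so guards on duty are served. Probes have positive indices only at times $0$ and $1$, and these increase with $p$. This proves (P).

**Step 2. Displacements.** At time $1$, the $2m-Z$ probes without a success outrank group $1$, since $\sigma p\ge\sigma/4>u_1$. The number of unserved members of group $1$ is
$$2h-\min\{2h,(c_1-2m+Z)^+\}=Y.$$

Call a member of group $j$ *late* if it was not served at time $j$. Suppose there are $2^{t-2}Y$ late arms at the start of a time $t\in\{2,\dots,L+1\}$, as is the case for $t=2$. They have index $2u_t$ and fit within the capacity $c_t$. They outrank the $c_t$ arms of index $u_t$, which form group $t$ or, for $t=L+1$, the converters.

Exactly $2^{t-2}Y$ of those arms go unserved. For $t\le L$, this doubles the number of late arms. At time $L+1$, it leaves $\Gamma Y$ converters unserved.

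**Step 3. Utility.** At time $L+2$, these converters have index $1-\eta>3/4$ and displace $\Gamma Y$ buyers. The other converters have index $1/2$ and are not served again. Each displacement changes the total utility by
$$(1-\eta)-\tfrac12-\tfrac34=-\tfrac14-\eta.$$
The guards contribute a constant. Each probe or group member contributes a constant plus an amount in $[0,\sigma]$. Since $\eta\le\sigma$ and there are at most $8m$ arms, the claim follows. ∎

## H Proofs of Theorems 7 and 8

Let $m$ be the largest even integer not exceeding $N/8$. Once $\Gamma$ is chosen, put $h=\lfloor m/(2\Gamma)\rfloor$. In both proofs $2\Gamma\le m$, so $h\ge m/(4\Gamma)$. Add arms with zero rewards to reach exactly $N$ arms. They have index zero and are never activated.

**Theorem 7.** The available gains are $F_{2\ell-2}$ with $2\le\ell\le T/2-1$ in case (a), and $2^{L-1}$ with $1\le L\le T-4$ in case (b). Each list starts at $1$, has consecutive ratios at most $3$, and ends at a value of at least $c\rho^T$.

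Since $m\ge36$, we can take the largest available gain $\Gamma\le\min\{\sqrt m/6,\sqrt K\}$. It satisfies
$$\Gamma\ge c\min\{\rho^T,\sqrt N,\sqrt K\}.$$
Set $\varepsilon=1/(64\sqrt K)$. Then $h\ge\frac32\sqrt m$ and $m\varepsilon\le m/(64\Gamma)\le h/2$, so Lemma 9(a) applies.

In case (a), Lemma 10 gives regret at least $\Gamma m\varepsilon/400$ in every episode. In case (b), Lemma 11 gives at least $\Gamma m\varepsilon/16-16m\sigma$, which exceeds $\Gamma m\varepsilon/400$ for sufficiently small $\sigma$. Summing over the episodes yields
$$\mathcal R^W(K)\ge\frac{\Gamma m\sqrt K}{25600}.\qquad∎$$

**Theorem 8.** Use Section 5.3 with the smallest $\Gamma=F_{2\ell-2}\ge64\sqrt K$. Then $\Gamma\le192\sqrt K$. Since $F_n\ge\varphi^{n-2}$, we have $2\ell+2\le17+\log_\varphi\sqrt K\le T$. Also $2\Gamma\le384\sqrt N\le m$ for large $N$.

Set $\varepsilon=2h/m\le1/\Gamma\le1/(64\sqrt K)$. By Lemma 10, an index policy falls short of the optimal value by exactly $\gamma\,\mathbb EY$. Lemma 9(b) therefore gives
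$$\mathcal R^\star(K)\ge\frac{K\gamma h}2\ge\frac{Km}{800}$$
for every index learner, while
$$\delta\le2h\gamma\,e^{-2h^2/m}\le\frac m{50}\,e^{-m/(8\Gamma^2)}\le Ne^{-cN/K}.\qquad∎$$
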